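# Stitching Without Knowing Whom to Trust: A Sharp Threshold for Identifying Misreporting

Claude

*Autonomous unpublished manuscript*

## Abstract

Data-stitching identifies the misreporting rate of a binary diagnosis by combining an insurer known never to downcode with one known never to upcode. We ask whether stitching is possible when a feature has many categories, every reported category of every agent may contain false reports, and the auditor does not know who avoids which error. We assume that each possible false report is avoided by some unknown agent, called its witness. Let $b$ be the largest misreporting rate, and let $w$ be the largest rate needed among witnesses. Given a downstream anchor whose laws are invariant and linearly independent, we prove that every agent's full misreporting matrix is identified whenever $w+b<1$. The threshold does not depend on the number of categories, and it is sharp. At $w+b=1$ identification can fail with three categories, and at $w=b=1/2$ it is NP-hard to decide whether the data can clear an agent of misreporting a given category. When all rates are below $1/2$, exact auditing is polynomial-time equivalent to solving simple stochastic games. We also give an estimator with finite-sample guarantees.

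## 1. Introduction

Medicare Advantage insurers are paid according to the diagnoses they report, and auditors rarely observe the true diagnoses. Zapzalka et al. (2025) showed that misreporting can still be measured through an *anchor*, a variable such as a prescription that responds to the true diagnosis but not to the report. Their method needs an unmanipulated dataset. Zapzalka et al. (2026) removed that requirement with SCaMEr, which stitches the negative reports of an upcoder to the positive reports of a downcoder.

Both methods need a clean subset of records for every true category, and both need the auditor to know where those subsets are. Neither is assured beyond binary features. Suppose diabetes is coded as absent, uncomplicated, or complicated. An upcoder's middle category contains healthy patients, and a downcoder's contains complicated cases, so neither is clean. For unordered codes, there may be no direction to speak of.

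We therefore ask: **is it enough that the agents do not all tell the same lie, even if nobody knows which agent avoids which?** The answer is yes, up to an exact limit on how often they lie. We call the resulting method *blind stitching*.

We make four contributions. **(1)** We prove identification when $w+b<1$, with no clean subset and no genericity condition. **(2)** We show that identification can fail all along the boundary $w+b=1$, and that computing sharp bounds there is NP-hard. **(3)** For $b<1/2$, we give an algorithm and prove that exact auditing and solving stochastic games reduce to each other. **(4)** We bound the effects of sampling error, hidden confounding, and small shared lies, with optimal dependence on the distance to the threshold.

### Generalizable Insights about Machine Learning in the Context of Healthcare

Differences between coding practices can replace a trusted reference population. If most reports in every category are true and no error is common to all institutions, an informative anchor reveals which institution can be trusted about which error. The auditor does not need a model of their incentives.

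## 2. Related Work

**Misreporting Detection.** The closest work is Zapzalka et al. (2025, 2026). Their designs correspond to $w=0$ with known witnesses.

**Label Noise and Measurement Error.** Our model is a mutual contamination model. Katz-Samuels et al. (2019) identify such models under joint irreducibility. For a finite anchor, this gives every category an anchor value that no other category produces. Huang et al. (2014) and Li et al. (2021) instead use sufficiently scattered mixing weights. We need neither condition, but we use several agents. Section 5.2 gives a family with $K$ categories in which scattering fails at rates above $1/(K-1)$, while our result covers all rates below $1/2$.

Carroll et al. (2010) combine two mismeasured samples using an accurately measured covariate. Identification from zeros in *known* positions is classical (Anderson and Rubin, 1956), and Hu and Sasaki (2017) use triangular structure with paired measurements. Our zeros are in unknown positions, and each patient is reported once.

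**Complementarity and Games.** Our equations form a generalized linear complementarity problem (Cottle and Dantzig, 1970). Geometrically, they ask for common tangents to several point sets. Such tangents are unique for well-separated sets (Bárány et al., 2008; Steiger and Zhao, 2010), and Borzechowski et al. (2024) connect them to Bellman equations. Gärtner and Rüst (2005) reduce stochastic games to complementarity problems.

For $b<1/2$, the mechanism behind our uniqueness result is this known one, going back to Shapley (1953). Recovering hidden diagonal dominance by linear programming is also known (Morris and Namiki, 2007). Our contributions are the identification theorem, including cases that are not well separated, its sharp boundary, and the encoding of arbitrary games and circuits as valid audit data.

## 3. Preliminaries

### 3.1. Setup

There are $M$ agents, indexed by $A=a$. The true feature $X^*$ and its report $X$ take values in $\{0,\dots,K-1\}$, with $K\ge2$. The anchor $Y$ takes $D$ values and may be a vector of prescription indicators. Write $P_a$ for the distribution of agent $a$, and assume $P_a(X=x)>0$ for all $a,x$.

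We suppress covariates. Every statement applies within a covariate stratum, and the rates may vary freely between strata.

**Definition 1 (Misreporting Rate).** Let
$$R_a(x,z)=P_a(X^*=z\mid X=x),\qquad \mathrm{MR}_a(x)=1-R_a(x,x).$$

The data are the matrices $Q_a(x,y)=P_a(Y=y\mid X=x)$. We write $e_x$ for a unit vector and $\mathbf 1$ for the all-ones vector. The norm $\|\cdot\|$ is the largest absolute entry of a column vector, or the largest absolute row sum of a matrix. Matrix inequalities are entrywise.

### 3.2. Assumptions

**Assumption 1 (Invariant Anchor).** $Y\perp(A,X)\mid X^*$.

Thus $Q_a=R_aF$, where row $F_z$ is the law of $Y$ given $X^*=z$.

**Assumption 2 (Informative Anchor).** The rows of $F$ are linearly independent.

A *lie* $z\to x$, with $x\ne z$, is a report of $x$ when the truth is $z$. Agent $a$ is a *witness* for this lie if $R_a(x,z)=0$.

**Assumption 3 (Complementary Reporting).** Every lie has a witness.

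Some such condition is necessary. If all agents share one matrix $R$, the data look exactly like honest reporting with anchor laws $RF$.

Define the worst rate, the witness rate, and the margin by
$$b=\max_{a,x}\mathrm{MR}_a(x),\qquad w=\max_{x\ne z}\ \min_{a:\,R_a(x,z)=0}\mathrm{MR}_a(x),\qquad \gamma=1-w-b.$$
Always $w\le b$, so $b<1/2$ implies $\gamma>0$.

An *explanation* of the data is any collection of row-stochastic matrices $R'_a,F'$, of the same sizes as $R_a,F$, with $Q_a=R'_aF'$. It is *complementary* if it satisfies Assumption 3.

### 3.3. Prior work: Zapzalka et al. (2026)

Let the feature and anchor be binary. An upcoder's negative reports reveal $\mu_0=\mathbb E[Y\mid X^*=0]$, and a downcoder's positive reports reveal $\mu_1=\mathbb E[Y\mid X^*=1]$. Within a stratum, the SCaMEr formula is
$$\mathrm{MR}_a(1)=1-\mathbb E_a[h(Y)\mid X=1],\qquad h(Y)=\frac{Y-\mu_0}{\mu_1-\mu_0}.$$
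Stitching therefore produces a score whose conditional mean is the indicator of a true category. With two categories, a witness's reports of $x$ are automatically clean, so $w=0$. With three or more, they can contain other lies.

## 4. Methods

Blind stitching seeks one score for each true category $z$. Its mean must be nonnegative in every cell $(a,x)$. For each report $x\ne z$, its mean must vanish for at least one agent. Taking the scores as the columns of a $D\times K$ matrix $H$ gives the *stitching equations*
$$H\mathbf 1=\mathbf 1,\qquad Q_aH\ge0\ \text{ for all }a,\qquad \min_a\,(Q_aH)(x,z)=0\ \text{ for all }x\ne z.\tag{1}$$
These involve only observable quantities.

**Theorem 1 (Identifiability via blind stitching).** *Let Assumptions 1–3 hold, and suppose $w+b<1$. Then (1) has a solution, and every solution satisfies*
$$R_a=Q_aH\quad\text{for all }a.$$
*Moreover, the true model is the only complementary explanation of the data.*

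All proofs are in Appendix A. The main step compares the positive and negative errors of a candidate score. The largest positive error is at most $b/(1-b)$ times the largest negative error. The largest negative error is at most $w/(1-w)$ times the largest positive one. The product of these factors is below one exactly when $w+b<1$.

Competing explanations need not satisfy Assumption 2 or any bound on their rates. Those two conditions can therefore be checked after fitting. Under Assumptions 1 and 3, any complementary explanation with independent anchor laws and a positive margin is the truth.

### 4.1. Identification Limits

**Theorem 2 (The threshold is sharp).**

*(a) Fix $K\ge3$, $m\in(0,1/2]$, and $\rho\in(0,1)$. Some two-agent model satisfies Assumptions 1–3 with $w=m$ and $b=1-m$, yet its complementary explanations give one misreporting rate every value in $[\rho m,m]$.*

*(b) Suppose we are given a category $x$ and rational data from a two-agent model satisfying Assumptions 1–3 with $w=b=1/2$. It is NP-hard to distinguish whether the smallest value of $\mathrm{MR}_1(x)$ over complementary explanations is $0$ or $1/3$.*

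The threshold concerns an auditor who does not know the witnesses. If $R_1$ is known to be lower triangular and $R_2$ upper triangular, both with positive diagonal, then uniqueness of LU factorization gives identification at any rate.

### 4.2. Finding the Witnesses

Once a witness is chosen for each lie, (1) is a linear program. There are exponentially many choices. When $b<1/2$, the following procedure avoids enumerating them.

**Algorithm 1.**

1. Solve the linear program that maximizes $g$ over $D\times K$ matrices $G$ with $\|G\|\le1$, subject to
$$B_a=Q_aG,\qquad B_a(x,x)-\sum_{j\ne x}|B_a(x,j)|\ge g\quad\text{for all }a,x.$$
2. Put $r_a(x,j)=-B_a(x,j)/B_a(x,x)$. For each $z$, solve
$$t_z(z)=1,\qquad t_z(x)=\max_a\sum_{j\ne x}r_a(x,j)\,t_z(j)\quad(x\ne z).\tag{2}$$
3. Let $W_a$ have columns $B_at_z$. Solve $W_1d=\mathbf 1$, and return $\hat R_a=W_a\operatorname{diag}(d)$.

Equation (2) describes a game whose moves are choices of agent. A *discounted turn-based stochastic game* has finitely many states, each controlled by a maximizer or a minimizer. Its value vector is the unique solution of
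$$V(s)=\operatorname{opt}_i\Big[u(s,i)+\lambda\sum_{s'}p(s'\mid s,i)V(s')\Big],\tag{3}$$
where opt is the controlling player's maximum or minimum over actions $i$ (Shapley, 1953). The rewards $u$, probabilities $p$, and discount $\lambda\in(0,1)$ are rational and written in binary.

**Theorem 3 (Auditing is equivalent to solving games).** *Under Assumptions 1–3 with $b<1/2$, Algorithm 1 returns the true matrices $R_a$. Computing them exactly from rational data is polynomial-time Turing equivalent to computing the values of discounted turn-based stochastic games. The equivalence holds already for two agents.*

These games are polynomial-time equivalent to simple stochastic games (Andersson and Miltersen, 2009). The quasipolynomial algorithm of Soleymani and Farina (2026) therefore applies to exact auditing, however close $b$ is to $1/2$.

### 4.3. Sensitivity Analysis

We now allow inexact data and imperfect witnesses. Call $a$ an *$\eta$-witness* for $z\to x$ if $R_a(x,z)\le\eta$. Let $L$ bound $\|H\|$ for some $H$ with $FH=I$ and $H\mathbf 1=\mathbf 1$. A large $L$ indicates a weak anchor.

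**Theorem 4 (Stability).** *Suppose all rates are at most $b$, every lie $z\to x$ has an $\eta$-witness with $\mathrm{MR}_a(x)\le w$, and $\gamma=1-w-b>0$. Let $\hat Q_a$ be row-stochastic with $\|\hat Q_a-R_aF\|\le\delta$, and put $\varepsilon=L\delta+\eta$.*

*(a) The relaxed system*
$$\hat H\mathbf 1=\mathbf 1,\quad\|\hat H\|\le L,\quad\hat Q_a\hat H\ge-\varepsilon,\quad\min_a(\hat Q_a\hat H)(x,z)\le\varepsilon\ \ (x\ne z)$$
*has a solution. If $2K\varepsilon\le\gamma$, every solution satisfies $|\hat Q_a\hat H-R_a|\le10K\varepsilon/\gamma$ entrywise.*

*(b) Suppose $\kappa=1-2b>0$ and $12K\varepsilon\le\kappa^3$. Algorithm 1, run on $\hat Q_a$, satisfies $|\hat R_a-R_a|\le18K\varepsilon/\kappa^3$ entrywise. The map in (2) is a contraction with factor at most $1-\kappa/(2L)$.*

*(c) The factor $1/\gamma$ is necessary. For any $\gamma\in(0,1/2]$ and $\delta\in(0,\gamma^2]$, there are two models with $K=3$, $L=4$, $\eta=0$, and margins at least $\gamma/2$, whose data differ by at most $\delta$ while one rate differs by at least $\delta/(12\gamma)$.*

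With $n$ independent records per cell, empirical frequencies satisfy the hypothesis with probability at least $1-p$ for
$$\delta=\sqrt{D/n}+\sqrt{2\log(MK/p)/n}.$$
Indeed, each row has expected $\ell_1$ error at most $\sqrt{D/n}$, and McDiarmid's inequality with a union bound gives the second term. If hidden confounding moves each law $P_a(Y\mid X^*=z,X=x)$ at most $\delta_0$ from $F_z$ in $\ell_1$, add $\delta_0$ to $\delta$.

Under Assumptions 1–3 with $b<1/2$, iterating (2) thus gives an estimator whose time and sample size are polynomial in $M,K,D,L,1/\kappa$, and the inverse accuracy.

## 5. Worked Examples

### 5.1. An Audit with No Clean Cell

Let the categories be absent, uncomplicated, and complicated diabetes. Let the anchor record no drug, an oral drug, or insulin. Consider these hypothetical population frequencies.

| Agent | Report | Observed anchor law | Recovered row of $R_a$ |
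|---|---|---|---|
| 1 | 0 | (.74, .15, .11) | (.9, .1, 0) |
| 1 | 1 | (.18, .54, .28) | (0, .8, .2) |
| 1 | 2 | (.31, .24, .45) | (.3, 0, .7) |
| 2 | 0 | (.73, .12, .15) | (.9, 0, .1) |
| 2 | 1 | (.32, .50, .18) | (.2, .8, 0) |
| 2 | 2 | (.14, .42, .44) | (0, .4, .6) |

The last column is $Q_aH$, where
$$H=\frac1{23}\begin{pmatrix}30&-3&-4\\-10&47&-14\\0&-23&46\end{pmatrix},\qquad F=H^{-1}=\begin{pmatrix}.8&.1&.1\\.2&.6&.2\\.1&.3&.6\end{pmatrix}.$$
Both agents upcode and downcode, and every cell contains false reports. Since $w=b=0.4$, Theorem 1 certifies that this is the only complementary explanation.

For comparison, treat agent 1's reports of category 2 as clean and apply the binary formula with insulin as the anchor. This puts $\mathrm{MR}_2(2)$ below $0.04$, although its true value is $0.4$.

### 5.2. Comparison with Sufficient Scattering

Let $z=K-1$ and $0<m<1/2$. Give agent 1 the rows $(1-m)e_x+me_0$ and agent 2 the rows $(1-m)e_x+me_z$. Theorem 1 applies for every informative anchor, including strictly positive ones, which are not jointly irreducible.

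Sufficient scattering requires the cone of these rows to contain $\{v:\mathbf 1^\top v\ge\sqrt{K-1}\,\|v\|_2\}$, and hence the vector $\mathbf 1-e_z$. Only agent 1's rows $0,\dots,K-2$ can contribute to that vector. Rows $1,\dots,K-2$ each need weight $1/(1-m)$, so coordinate $0$ forces $(K-2)m/(1-m)\le1$. Scattering therefore fails whenever $m>1/(K-1)$.

## 6. Discussion

Stitching does not require clean records or known reporting directions. It suffices that each lie is avoided by someone and that $w+b<1$. Binary features conceal this threshold because their witness rate is always zero.

**Limitations.** The anchor must take at least $K$ values, so a single binary anchor does not suffice for $K\ge3$. Complementarity and invariance remain substantive assumptions, and a large industry-wide upcoding practice could go undetected. We have not determined the computational complexity in the region $b\ge1/2$, $w+b<1$. We do not claim that the factor $K$ in Theorem 4, or the power of $\kappa$, is optimal. The method has not been evaluated on claims data.

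## References

T. W. Anderson and H. Rubin. Statistical inference in factor analysis. *Third Berkeley Symposium*, 1956.

D. Andersson and P. B. Miltersen. The complexity of solving stochastic games on graphs. *ISAAC*, 2009.

I. Bárány, A. Hubard, and J. Jerónimo. Slicing convex sets and measures by a hyperplane. *Discrete & Computational Geometry*, 2008.

M. Borzechowski, J. Fearnley, S. Gordon, R. Savani, P. Schnider, and S. Weber. Two choices are enough for P-LCPs, USOs, and colorful tangents. arXiv:2402.07683, 2024.

R. J. Carroll, X. Chen, and Y. Hu. Identification and estimation of nonlinear models using two samples with nonclassical measurement errors. *Journal of Nonparametric Statistics*, 2010.

R. W. Cottle and G. B. Dantzig. A generalization of the linear complementarity problem. *Journal of Combinatorial Theory*, 1970.

B. Gärtner and L. Rüst. Simple stochastic games and P-matrix generalized linear complementarity problems. *FCT*, 2005.

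Y. Hu and Y. Sasaki. Identification of paired nonseparable measurement error models. *Econometric Theory*, 2017.

K. Huang, N. D. Sidiropoulos, and A. Swami. Non-negative matrix factorization revisited: Uniqueness and algorithm for symmetric decomposition. *IEEE Transactions on Signal Processing*, 2014.

J. Katz-Samuels, G. Blanchard, and C. Scott. Decontamination of mutual contamination models. *JMLR*, 2019.

X. Li, T. Liu, B. Han, G. Niu, and M. Sugiyama. Provably end-to-end label-noise learning without anchor points. *ICML*, 2021.

W. D. Morris and M. Namiki. Good hidden P-matrix sandwiches. *Linear Algebra and its Applications*, 2007.

L. S. Shapley. Stochastic games. *PNAS*, 1953.

A. Soleymani and G. Farina. A quasipolynomial algorithm for $\ell_\infty$ contractions. arXiv:2610.30122, 2026.

W. Steiger and J. Zhao. Generalized ham-sandwich cuts. *Discrete & Computational Geometry*, 2010.

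D. Zapzalka, T. Chang, L. Warrenburg, S.-H. Park, D. K. Shenfeld, R. B. Parikh, J. Wiens, and M. Makar. Disentangling misreporting from genuine adaptation in strategic settings: A causal approach. *NeurIPS*, 2025.

D. Zapzalka, M. Mittal, J. Wiens, and M. Makar. Estimating upcoding in Medicare Advantage: Identifying contributors, costs, and mechanisms. 2026.

## Appendix A. Proofs for Theoretical Results

We use one standard fact. If a row-stochastic matrix $R$ has all diagonal entries at least $1-m>1/2$, then
$$\|Rv\|\ge(1-2m)\|v\|.\tag{4}$$
To see this, evaluate $Rv$ at a coordinate where $|v|$ is largest.

### A.1. Proof for Lemma 1

**Lemma 1.** *Suppose all rates are at most $b$, every lie has an $\eta$-witness with rate at most $w$, and $\gamma=1-w-b>0$. Fix $z$ and $\varepsilon\ge0$. Let $t\in\mathbb R^K$ satisfy $R_at\ge-\varepsilon$ for all $a$, and $\min_a(R_at)(x)\le\varepsilon$ for all $x\ne z$. With $s=\max\{t(z),0\}$,*
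$$\|t-se_z\|\le(2\varepsilon+\eta s)/\gamma.$$

**Proof.** Put $v=t-se_z$, so that $v(z)\le0$. Let $\alpha=\max_x\max\{v(x),0\}$ and $\beta=\max_x\max\{-v(x),0\}$. We claim that
$$(1-b)\alpha-b\beta\le\varepsilon,\qquad(1-w)\beta-w\alpha\le\varepsilon+\eta s.\tag{5}$$

The first inequality is immediate if $\alpha=0$. Otherwise $v(x)=\alpha$ for some $x\ne z$, and some agent satisfies
$$\varepsilon\ge(R_at)(x)\ge(R_av)(x)\ge(1-b)\alpha-b\beta.$$

The second is immediate if $\beta=0$. Otherwise choose $x$ with $v(x)=-\beta$. If $x\ne z$, take an $\eta$-witness for $z\to x$ with rate at most $w$. If $x=z$, then $s=0$, and we take such a witness for any lie into $x$. In both cases,
$$-\varepsilon\le(R_at)(x)\le\eta s-(1-w)\beta+w\alpha.$$

Now $(1-w)(1-b)-wb=\gamma$. Adding the inequalities in (5) with weights $(1-w,b)$ gives $\gamma\alpha\le2\varepsilon+\eta s$. The weights $(w,1-b)$ give the same bound for $\gamma\beta$. ∎

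### A.2. Proof for Lemma 2

**Lemma 2.** *Suppose Assumption 2 holds and the rows of the matrices $R_a$ together span $\mathbb R^K$. Then every explanation has $R'_a=R_aT$ for a common matrix $T$ with $T\mathbf 1=\mathbf 1$.*

**Proof.** The rows of the matrices $Q_a$ span the $K$-dimensional row space of $F$. They lie in the row space of $F'$, which has only $K$ rows. Hence $F'$ has independent rows, and $F=TF'$ for some $T$. Multiplying by $\mathbf 1$ gives $T\mathbf 1=\mathbf 1$. Finally, $R'_aF'=R_aTF'$ implies $R'_a=R_aT$. ∎

### A.3. Proof for Theorem 1

Suppose $T\mathbf 1=\mathbf 1$, $R_aT\ge0$, and $\min_a(R_aT)(x,z)=0$ for all $x\ne z$. Apply Lemma 1 to each column of $T$ with $\varepsilon=\eta=0$. It shows that $T$ is diagonal, so $T=I$.

Let $H_0$ be a right inverse of $F$, and put $H=H_0+(\mathbf 1-H_0\mathbf 1)e_0^\top$. Then $FH=I$ and $H\mathbf 1=\mathbf 1$, so $H$ solves (1). Conversely, if $H$ solves (1), the first paragraph applies to $T=FH$. This gives $Q_aH=R_a$.

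Since $w\le b$ and $w+b<1$, we have $w<1/2$. For each $x$, choose a row $R_a(x,\cdot)$ with rate at most $w$. These rows are independent by (4). Lemma 2 and the first paragraph now show that every complementary explanation has $R'_a=R_a$. The chosen rows span $\mathbb R^K$, so $F'=F$ as well. ∎

### A.4. Proof for Lemma 3

All remaining constructions use $D=K$ and the independent anchor laws
$$F_0=e_0,\qquad F_j=(1-\rho)e_0+\rho e_j\quad(j\ne0),\qquad 0<\rho<1.\tag{6}$$

**Lemma 3.** *Let the matrices $R_a$ be row-stochastic with row $0$ equal to $e_0$. Suppose every lie $j\to x$ with $j\ne0$ has a witness. Let $v$ satisfy $v(0)=0$, $v\le1-\rho$, and*
$$\min_a\big(R_a(e_0+v)\big)(x)=0\quad(x\ne0).\tag{7}$$
*Then the data $R_aF$ have the following complementary explanation, which satisfies Assumption 2:*
$$R'_a(x,0)=\big(R_a(e_0+v)\big)(x),\qquad R'_a(x,j)=R_a(x,j)(1-v(j))\ \ (j\ne0),$$
$$F'_j=\frac{F_j-v(j)F_0}{1-v(j)}.$$

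**Proof.** We have $F'_0=F_0$. For $j\ne0$, the row $F'_j$ has the form (6) with $\rho$ replaced by $\rho/(1-v(j))\in(0,1]$. So $F'$ is row-stochastic with independent rows.

The entries of $R'_a$ are nonnegative by (7) and $v<1$. The terms involving $v$ cancel in both $R'_a\mathbf 1$ and $R'_aF'$, leaving $\mathbf 1$ and $R_aF$. Zeros in columns $j\ne0$ are preserved, and (7) supplies the witnesses for column $0$. ∎

**Gates.** For two agents, we describe a category $x\ne0$ by a pair $[\ell_1,\ell_2]$ of affine forms
$$\ell_a=c_a+\sum_{j\notin\{0,x\}}\omega_a(j)v(j).$$
All coefficients are nonnegative, and $\omega_1,\omega_2$ have disjoint supports. Row $x$ of $R_a$ is $e_x+c_ae_0+\sum_j\omega_a(j)e_j$, normalized to sum to one. Row $0$ is $e_0$.

Such matrices meet the hypotheses on $R_a$ in Lemma 3, and (7) becomes $v(x)=\max\{-\ell_1,-\ell_2\}$. For constants $c,\theta>0$ and $j\ne j'$, define
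$$\mathrm{NOT}(j)=[\,c,\ \theta v(j)\,],\qquad\mathrm{NAND}(j,j')=[\,\theta v(j),\ \theta v(j')\,].$$

### A.5. Proof for Theorem 2

**(a)** For $0\le s\le1-\rho$, put $m_s=m(1-s)$ and
$$R_1^s=\begin{pmatrix}1&0&0\\0&m_s&1-m_s\\m_s&0&1-m_s\end{pmatrix},\qquad R_2^s=\begin{pmatrix}1&0&0\\s&1-s&0\\0&m_s&1-m_s\end{pmatrix}.\tag{8}$$
Take $s=0$ with anchor (6) as the true model. It is complementary, with $w=m$ and $b=1-m$.

The vector $v=(0,\,s,\,-ms/(1-m))$ satisfies (7) for this model, and Lemma 3 produces exactly $R_1^s,R_2^s$. Their rate $\mathrm{MR}_2(2)=m_s$ ranges over $[\rho m,m]$. For $K>3$, add categories whose rows are $e_x$ for both agents.

**(b)** We reduce from satisfiability of circuits made of NOT gates and NAND gates with distinct inputs. Take $\theta=1$ and $c=\rho=1/2$. For input variable $i$, create two categories $p_i=\mathrm{NOT}(q_i)$ and $q_i=\mathrm{NOT}(p_i)$. Build the circuit on the inputs $p_i$, with one category per gate. Call its output $o$, and add $x=\mathrm{NOT}(o)$.

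The vector $v=0$ satisfies (7), so the model $(R_a,F)$ is itself complementary. It has $w=b=1/2$ and $\mathrm{MR}_1(x)=1/3$. In a topological order of the circuit, $R_1$ is triangular with positive diagonal. Lemma 2 therefore applies.

Suppose the circuit is satisfiable. Under a satisfying assignment, set $v=1/2$ on true nodes and $v=-1/2$ on false nodes, with $q_i$ opposite to $p_i$. All gate equations hold, and $v(x)=-1/2$. Lemma 3 gives $R'_1(x,x)=\frac23\cdot\frac32=1$, so the smallest rate is $0$.

Suppose the circuit is unsatisfiable, and let $R'_a=R_aT$ be any complementary explanation. Row $0$ of both $R'_1$ and $R'_2$ equals row $0$ of $T$, so complementarity forces $T(0,0)=1$. Hence $Te_0=e_0+v$, where $v(0)=0$ and $v$ satisfies every gate equation.

Declare variable $i$ true exactly when $v(p_i)>0$. We show by induction that circuit nodes with $v>0$ are true and those with $v<0$ are false. This holds at the inputs. A positive gate has a negative input, so that input is false and the gate is true. A negative gate has only positive inputs, so they are true and the gate is false.

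The output is false, so $v(o)\le0$ and $v(x)\ge0$. Consequently,
$$1-R'_1(x,x)\ge R'_1(x,0)=\frac{1+2v(x)}3\ge\frac13.$$
The true model attains this bound. ∎

### A.6. Proof for Theorem 3

Correctness of Algorithm 1, including $g>0$, is the case $\delta=\eta=0$ of Theorem 4(b). That result is proved independently in A.7.

**From audits to games.** Steps 1 and 3 take polynomial time. Since $\|B_a\|\le1$, we have $\sum_{j\ne x}|r_a(x,j)|\le1-g$. Take the discount $\lambda=1-g/2$.

Fix $z$. Create a zero-reward absorbing state, and states $(x,\sigma)$ for $x\ne z$ and $\sigma=\pm1$. The maximizer controls the states with $\sigma=1$, and the minimizer controls the others. At $(x,\sigma)$, action $a$ earns $\sigma r_a(x,z)$. For each $j\notin\{x,z\}$, it moves to $(j,\sigma\operatorname{sign}r_a(x,j))$ with probability $|r_a(x,j)|/\lambda$. The remaining probability goes to the absorbing state.

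By (2), $V(x,\sigma)=\sigma t_z(x)$ solves (3). So $K$ calls to a game solver carry out Step 2.

**From games to audits.** Duplicate actions so that every state has $2^k$ actions, for the smallest possible $k\ge1$. Put
$$\theta=1-\frac{1-\lambda}{2k+2},\qquad c=\frac{1-\theta}4,\qquad\rho=\frac12.$$
Bernoulli's inequality gives $\theta^{2k+2}\ge\lambda$. Shift and positively rescale the rewards into $[0,c\lambda(1-\lambda)]$, which changes the values by a known affine map. Let $q(s,i)$ denote the bracket in (3). Then $0\le q(s,i)\le c\lambda$.

For each state $s$ and action $i$, create the gate
$$\Big[\,c,\ \ \theta^{-(2k+1)}\Big(u(s,i)+\lambda\sum_{s'}p(s'\mid s,i)\,v(s')\Big)\Big]$$
and follow it by a NOT gate. Combine the $2^k$ outputs for state $s$ in a binary tree of depth $k$. At each tree node, use $\mathrm{NAND}(\mathrm{NOT}(j),\mathrm{NOT}(j'))$ if $s$ belongs to the maximizer, and $\mathrm{NOT}(\mathrm{NAND}(j,j'))$ otherwise. Name the root category $s$. This construction has polynomial size and does not use $V$.

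We exhibit a solution of (7). Give the first gate for $(s,i)$ the value $-\theta^{-(2k+1)}q(s,i)$, which has magnitude at most $c$. Propagate values through the later gates. Magnitudes never increase, so every NOT gate multiplies by $-\theta$. The leaves therefore carry $\theta^{-2k}q(s,i)$, and each tree level takes a maximum or minimum and multiplies by $\theta^2$. The root receives $v(s)=V(s)$, so the equations of the first gates hold too.

Lemma 3 now gives a model satisfying Assumptions 1–3 for the computable data $R_aF$. Every gate has $c_a\le c$ and $\sum_j\omega_a(j)\le\theta$, so
$$R'_a(x,x)\ge\frac{1-c}{1+c+\theta}>\frac12.$$
The data are thus a valid two-agent instance with $b<1/2$. By Theorem 1, an exact audit returns $R'_a$. From it we read off $V(s)=1-R'_1(s,s)/R_1(s,s)$. ∎

### A.7. Proof for Theorem 4

**(a)** The matrix $H$ in the definition of $L$ is feasible. For any feasible $\hat H$, put $T=F\hat H$. Then $T\mathbf 1=\mathbf 1$, and $R_aT$ is within $L\delta\le\varepsilon$ of $\hat Q_a\hat H$ entrywise.

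Let $\xi$ be the largest absolute off-diagonal entry of $T$, so that $|T(z,z)-1|\le(K-1)\xi$. Lemma 1, applied to each column with tolerance $2\varepsilon$, gives
$$\xi\le\frac{4\varepsilon+\eta(1+K\xi)}\gamma\le\frac{5\varepsilon}\gamma+\frac\xi2.$$
Thus $\xi\le10\varepsilon/\gamma$. Each entry of $R_a(T-I)$ is an average of entries of $T-I$. The total error is therefore at most $\varepsilon+(K-1)\xi\le10K\varepsilon/\gamma$.

**(b)** Replace the constraint $\|G\|\le1$ by $\|G\|\le L$. This rescales $G$, $g$, and $B_a$, and changes neither (2) nor the output. The choice $G=H$ shows that $g\ge\kappa-L\delta\ge\kappa/2$. Since $\|B_a\|\le L$,
$$\sum_{j\ne x}|r_a(x,j)|\le1-g/L\le1-\kappa/(2L).$$
So the map in (2) is a contraction. Its fixed point satisfies $|t_z(x)|<\|t_z\|$ for $x\ne z$, and hence $\|t_z\|=1$. It follows that $W_a(z,z)\ge g$. Equation (2) also says that $\min_aW_a(x,z)=0$ for $x\ne z$.

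Put $f_z=FGt_z$ and $s_z=\max\{f_z(z),0\}$. Then $\|W_ae_z-R_af_z\|\le L\delta$. Lemma 1, with $w$ replaced by $b$, gives
$$\|f_z-s_ze_z\|\le(2L\delta+\eta s_z)/\kappa.$$
Consequently,
$$\kappa-2L\delta\le(R_af_z)(z)\le s_z+(2L\delta+\eta s_z)/\kappa.$$
Since $\varepsilon\le\kappa^2/24$, this implies $s_z\ge\kappa/2$. Dividing column $z$ by $s_z$, we obtain $W_a=(R_a+E_a)\operatorname{diag}(s)$, where every entry of $E_a$ has magnitude at most
$$\frac{4L\delta}{\kappa^2}+\frac\eta\kappa+\frac{2L\delta}\kappa\le\xi:=\frac{6\varepsilon}{\kappa^2}.$$

By hypothesis, $\|E_a\|\le K\xi\le\kappa/2$. Inequality (4) then shows that $R_1+E_1$ is invertible, with inverse norm at most $2/\kappa$. So Step 3 is well defined. The vector $d'=\operatorname{diag}(s)d$ satisfies $(R_1+E_1)(d'-\mathbf 1)=-E_1\mathbf 1$, and therefore $\|d'-\mathbf 1\|\le2K\xi/\kappa\le1$.

Finally, $\hat R_a=(R_a+E_a)\operatorname{diag}(d')$. Its entrywise error is at most $2K\xi/\kappa+2\xi\le18K\varepsilon/\kappa^3$.

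**(c)** In (8), take $m=(1-\gamma)/2$, $\rho=1/2$, and $s=\delta/(3\gamma)\le\gamma/3$. The models $(R^0_a,F)$ and $(R^s_a,F')$ have the same data. In each model, add $\gamma(e_1-e_2)$ to row $1$ of agent 1.

Both modified models are complementary. Their worst rates are $m$ and $m(1+s)$, so both margins are at least $\gamma-s\ge\gamma/2$. Their anchor rows have the form (6) with weights at least $3/7$, so both inverse anchor matrices have norm at most $11/3<4$.

Their data differ in one row only, by at most
$$\gamma\big(\|F_1-F'_1\|_1+\|F_2-F'_2\|_1\big)\le\gamma\Big(\frac s{1-s}+s\Big)\le\delta.$$
Their values of $\mathrm{MR}_2(2)$ differ by $ms\ge\delta/(12\gamma)$. ∎
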